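# Hierarchical Gradient Coding: A Short Proof of the Optimal Loads and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical gradient coding, workers deliver a sum of gradients of length $d$ to a server through relays, with stragglers and adversaries in both layers. Gholami, Jahani-Nezhad, Wan, and Caire state that the minimum relay-to-server load is $d/m_1$ and that the minimum worker-to-relay load in Cluster $n$ is $d/(m_1m_2^{(n)})$. Here each $m$ is the minimum replication in its layer, less the number of stragglers and twice the number of adversaries. We give a short, self-contained proof. Achievability is one Vandermonde system used twice. The converse is a pigeonhole argument, which also covers nonlinear schemes.

The second formula needs two qualifications that the original statement omits. The relay load must be held at its minimum, and the cluster must hold a dataset that is least replicated both across clusters and within the cluster, as happens under uniform replication. We show that neither qualification can be dropped in general, and we find the correct value for all other clusters. Throughout, recovery is exact, rounding is ignored, and the field size is at least the number of relays and the size of each cluster.

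## I. Introduction

Large learning tasks are commonly split among workers, whose partial gradients are added up by a server. Some workers may be slow, some may return wrong results, and the vectors they send are long. Gradient coding, introduced by Tandon *et al.* [1], handles slow workers by replicating the data. Ye and Abbe [2] showed that extra replication also shortens the messages. Jahani-Nezhad and Maddah-Ali [3] found the optimal load of linear schemes for an arbitrary data assignment with stragglers and adversaries.

Gholami *et al.* [4] placed a layer of relays between the workers and the server. Their main result [4, Theorem 1] gives the loads of the two hops as

$$
C_1^*=\frac{d}{m_1},\qquad C_2^{(n)*}=\frac{d}{m_1m_2^{(n)}}. \tag{1}
$$

Their scheme nests two families of interpolation polynomials. Their converse assumes linear encoding and reduces each hop to the theorem of [3]. They also study privacy against relays in a separate theorem, which we do not consider.

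More recently, Zhang *et al.* [5] treated a secure version of the problem with linear schemes, reliable relays, and no erroneous messages. They apply a one-hop code layer by layer and obtain lower bounds by following a single dataset. They also observe that worker load can be traded between clusters.

In this paper, we derive (1) from the invertibility of Vandermonde matrices and the pigeonhole principle. Our contributions are as follows.

- **Achievability.** Every partial gradient is written as the syndrome of a word supported on the nodes that know it. The same equation serves both hops and gives the loads in (1) for every assignment. No encoding polynomial has to be constructed.
- **Converse.** One counting argument bounds both loads. It uses neither the theorem of [3] nor linearity. For these optimal loads, it therefore answers the question about nonlinear encoding in [4, Remark 1].
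- **Range of validity.** Read literally, the second formula in (1) is false in general. We prove it with $C_1$ held at $C_1^*$, for every cluster holding a dataset that attains both minimum replication numbers. We then show that it fails for every other cluster, and that it fails without the constraint on $C_1$ whenever $m_1\ge2$. For $m_1=1$, our converse does not need that constraint. The proof thus covers every case in which the formula is true.

The ingredients have precedents. The closest construction is that of Wüllner, Hofmeister, and Massny [6, Sec. II-C], who stack parity checks and one reconstruction row into a single linear system. Our Claim 2 is their construction with $m$ reconstruction rows, which yields the factor $m$ in the load. Ramamoorthy *et al.* [7] also obtain communication-efficient encoders by solving linear systems against a common matrix. Writing a message as a syndrome while some positions are frozen comes from coding for defective memories [8], [9]. Using one linear code for all terms of a sum goes back to Körner and Marton [10]. The layering follows [4], [5].

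Our converse is a two-layer form of Singleton's argument [11], applied to one dataset as in [3], [5]. Related cut-set bounds for networks with errors appear in [12], [13].

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbb F_q$ is the field with $q$ elements. A *word* is a tuple of messages, one for each sender. For a word $\mathbf x$ and a set $\mathcal S$ of senders, $\mathbf x_{\mathcal S}$ is the restriction of $\mathbf x$ to $\mathcal S$.

## II. Problem Setting

We use the network of [4]. Datasets $\mathcal D_1,\dots,\mathcal D_K$ have partial gradients $\mathbf g_1,\dots,\mathbf g_K\in\mathbb F_q^d$, and the server wants $\mathbf g=\sum_k\mathbf g_k$. There are $N_1$ clusters. Cluster $n$ consists of Relay $n$ and $N_2^{(n)}$ workers, each holding at least one dataset.

The assignment is fixed and arbitrary. Let $\mathcal A_k^{(n)}$ be the set of workers in Cluster $n$ that hold $\mathcal D_k$, and let $\mathcal A_k=\{n:\mathcal A_k^{(n)}\ne\emptyset\}$. The replication numbers are

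$$
r_1=\min_k|\mathcal A_k|,\qquad r_{2,n}=\min_{k:\,n\in\mathcal A_k}|\mathcal A_k^{(n)}|.
$$

Each worker in Cluster $n$ sends its relay $C_2^{(n)}$ symbols, computed from the gradients of its datasets. Each relay sends the server $C_1$ symbols, computed from what it receives.

The message of a *straggler* is erased, and the receiver sees which messages are missing. The message of an *adversary* is replaced by an arbitrary one. At most $s_1$ relays are stragglers and at most $a_1$ are adversaries. The corresponding bounds for the workers of Cluster $n$ are $s_2^{(n)}$ and $a_2^{(n)}$. Put

$$
t_1=2a_1+s_1,\quad m_1=r_1-t_1,\qquad
t_2^{(n)}=2a_2^{(n)}+s_2^{(n)},\quad m_2^{(n)}=r_{2,n}-t_2^{(n)}.
$$

A *scheme* is a choice of encoding and decoding functions with which the server outputs $\mathbf g$ for all gradients and all admissible faults. It is *linear* if every honest message is a fixed linear function of the gradients. As in the scheme of [4], a relay may correct errors before forming its message.

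**Standing assumptions.** For all $n$, we assume $m_1\ge1$, $m_2^{(n)}\ge1$, and $q\ge\max\{N_1,N_2^{(n)}\}$. The construction in [4] needs the larger field size $q\ge\max\{N_1+m_1,\,N_2^{(n)}+m_2^{(n)}\}$. Like [4], we ignore rounding: whenever a vector is split into equal parts, we assume that $d$ permits this.

**Definition 1 (Optimal loads).** For the given assignment, $C_1^*$ is the least value of $C_1$ over all schemes. The load $C_2^{(n)*}$ is the least value of $C_2^{(n)}$ over all schemes with $C_1=C_1^*$.

**Definition 2 (Tight cluster).** A dataset $\mathcal D_k$ is *critical* if $|\mathcal A_k|=r_1$. Cluster $n$ is *tight* if it holds a critical dataset $\mathcal D_k$ with $|\mathcal A_k^{(n)}|=r_{2,n}$.

The statement in [4] mentions neither the constraint $C_1=C_1^*$ nor tightness. Section IV shows why both are needed.

## III. Hierarchical Gradient Coding

We state the theorem and prove its converse in Subsection III-A. Subsection III-B illustrates the scheme, and Subsection III-C proves achievability.

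### A. Main Results

**Theorem 1.** *Under the standing assumptions, the following hold for every assignment.*

*(a) There is a linear scheme with $C_1=d/m_1$ and $C_2^{(n)}=d/(m_1m_2^{(n)})$ for all $n\in[N_1]$.*

*(b) Every scheme, linear or not, satisfies $m_1C_1\ge d$. For each tight Cluster $n$, it also satisfies*

$$
(m_1-1)\,C_1+m_2^{(n)}C_2^{(n)}\ge d. \tag{2}
$$

*Consequently,*

$$
C_1^*=\frac d{m_1},\qquad\text{and}\qquad C_2^{(n)*}=\frac{d}{m_1m_2^{(n)}}\quad\text{for every tight Cluster } n.
$$

Both directions use the following standard fact. An *$(s,a)$-corruption* of a word is obtained by erasing at most $s$ entries and altering at most $a$ others.

**Claim 1.** *Two words have a common $(s,a)$-corruption if and only if they differ in at most $2a+s$ entries.*

*Proof.* Given a common corruption, each entry where the words differ is either erased or altered in at least one of them. There are at most $s+2a$ such entries. Conversely, split the differing entries into three sets of sizes at most $s$, $a$, and $a$. Erase the first set, follow one word on the second set, and follow the other word everywhere else. ∎

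*Proof of Theorem 1.* Part (a) is proved in Subsection III-C. The final assertion follows from (a) and (b) by putting $C_1=d/m_1$ in (2).

For (b), fix a critical dataset $\mathcal D_k$ and a cluster $n\in\mathcal A_k$. Set all other gradients to zero, so that the server must output $\mathbf u=\mathbf g_k$. Choose a set $\mathcal R\subseteq\mathcal A_k\setminus\{n\}$ of $m_1-1$ relays. Consider two runs, with inputs $\mathbf u$ and $\mathbf u'$, in which no worker outside Cluster $n$ is faulty.

> $(\star)$ If each relay in $\mathcal R\cup\{n\}$ computes the same message in both runs, then $\mathbf u=\mathbf u'$.

Indeed, a relay outside $\mathcal A_k$ receives the same input in both runs. Hence the two words computed by the relays differ in at most $r_1-m_1=t_1$ entries. By Claim 1, admissible relay faults can give the server the same input in both runs, and the server must be correct in both.

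Let $\mathbf x(\mathbf u)$ be the word of the relays and $\mathbf y(\mathbf u)$ the word of the workers of Cluster $n$ when there are no faults. By $(\star)$, the map $\mathbf u\mapsto\mathbf x_{\mathcal R\cup\{n\}}(\mathbf u)$ is injective. Thus $q^d\le q^{m_1C_1}$, which is the first bound.

Next, choose $\mathcal J\subseteq\mathcal A_k^{(n)}$ of size $|\mathcal A_k^{(n)}|-t_2^{(n)}$. We show that the map

$$
\mathbf u\mapsto\big(\mathbf x_{\mathcal R}(\mathbf u),\ \mathbf y_{\mathcal J}(\mathbf u)\big)
$$

is also injective. If $\mathbf u$ and $\mathbf u'$ have the same image, then $\mathbf y(\mathbf u)$ and $\mathbf y(\mathbf u')$ can differ only in the $t_2^{(n)}$ entries of $\mathcal A_k^{(n)}\setminus\mathcal J$. By Claim 1, admissible faults in Cluster $n$ can give Relay $n$ the same input in both runs. These faults do not affect the relays in $\mathcal R$, so $(\star)$ gives $\mathbf u=\mathbf u'$. Counting images, we obtain

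$$
(m_1-1)\,C_1+\big(|\mathcal A_k^{(n)}|-t_2^{(n)}\big)\,C_2^{(n)}\ge d. \tag{3}
$$

If Cluster $n$ is tight, we can take $|\mathcal A_k^{(n)}|=r_{2,n}$, and (3) becomes (2). ∎

**Remark 1.** Call the replication *uniform* if $|\mathcal A_k|=r_1$ and $|\mathcal A_k^{(n)}|=r_{2,n}$ for all $k$ and all $n\in\mathcal A_k$. Then every cluster is tight, however unequal the workers' storage may be. Uniform assignments exist for all $r_1\le N_1$ and $r_{2,n}\le N_2^{(n)}$: take one dataset for each way of choosing $r_1$ clusters and $r_{2,n}$ workers in each chosen Cluster $n$. Hence, for every $n$, (1) is the exact worst case of the optimal loads over all assignments, of any number of datasets, with the given replication numbers.

### B. Motivating Example

Take the example of [4], with three clusters of three workers. Each dataset lies in two clusters, and on two workers in each of them. One worker per cluster may straggle, and there are no other faults. Thus $m_1=2$ and $m_2^{(n)}=1$. We work over $\mathbb F_3$ and fix the decoders first.

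- The server receives $(\mathbf x_1,\mathbf x_2,\mathbf x_3)$ and outputs $(\mathbf x_1+\mathbf x_2+\mathbf x_3,\ \mathbf x_2-\mathbf x_3)$.
- A relay expects messages with $\mathbf y_1+\mathbf y_2+\mathbf y_3=\mathbf 0$. It restores a missing message from this check and sends $\mathbf y_2-\mathbf y_3$.

Now solve for the messages, one dataset at a time. Suppose that $\mathbf g_1$ has halves $(\mathbf u,\mathbf v)$ and is known to Workers 1 and 2 of Clusters 1 and 2. The server outputs $\mathbf g_1$ if the relays send $(\mathbf u-\mathbf v,\mathbf v,\mathbf 0)$. The relays do so if the workers of the three clusters send

$$
(\mathbf v-\mathbf u,\ \mathbf u-\mathbf v,\ \mathbf 0),\qquad(-\mathbf v,\ \mathbf v,\ \mathbf 0),\qquad(\mathbf 0,\mathbf 0,\mathbf 0).
$$

The other datasets are treated in the same way, and each worker sends the sum of its shares. Since the checks and decoders are linear and common to all datasets, the server outputs $\mathbf g$. Every message has length $d/2$.

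### C. The Proposed Hierarchical Gradient Coding Scheme

#### 1) Design of the One-Hop Encoding

**Claim 2.** *Let $t=2a+s$, let $m\ge1$ divide $L$, and let $N\le q$. Suppose that each of finitely many vectors $\mathbf v_k\in\mathbb F_q^L$ is known to a fixed set of at least $t+m$ out of $N$ nodes. Then each node can send $L/m$ symbols, linear in the vectors it knows, so that any $(s,a)$-corruption of the transmitted word determines $\sum_k\mathbf v_k$.*

*Proof.* Take distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Let $\mathbf H$ be the $(t+m)\times N$ matrix whose $i$-th column is $(1,\alpha_i,\dots,\alpha_i^{t+m-1})^{\mathsf T}$. Arrange $\mathbf v_k$ as an $m\times(L/m)$ matrix $\mathbf V_k$, and select $t+m$ nodes that know it. Their columns of $\mathbf H$ form an invertible Vandermonde matrix. Hence there is a unique $N\times(L/m)$ matrix $\mathbf X_k$ that is zero outside the selected rows and satisfies

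$$
\mathbf H\mathbf X_k=\begin{bmatrix}\mathbf 0\\ \mathbf V_k\end{bmatrix}, \tag{4}
$$

and $\mathbf X_k$ is linear in $\mathbf v_k$. Node $i$ sends row $i$ of $\mathbf X=\sum_k\mathbf X_k$, which involves only vectors that it knows. By (4), the top $t$ rows of $\mathbf H\mathbf X$ are zero and the bottom $m$ rows equal $\sum_k\mathbf V_k$. So it suffices to recover $\mathbf X$.

Suppose that two possible transmissions $\mathbf X$ and $\mathbf X'$ have a common corruption. By Claim 1, $\mathbf X-\mathbf X'$ has at most $t$ nonzero rows. It is annihilated by the top $t$ rows of $\mathbf H$, in which any $t$ columns again form an invertible Vandermonde matrix. Hence $\mathbf X=\mathbf X'$. ∎

#### 2) Hierarchical Gradient Coding in Two Steps

*Proof of Theorem 1(a).*

**Relay-to-server transmission.** Apply Claim 2 to the relays with $(s,a,m)=(s_1,a_1,m_1)$, as if those in $\mathcal A_k$ knew $\mathbf g_k$. It gives fixed matrices $\mathbf M_{n,k}$ such that the server recovers $\mathbf g$, provided that each honest Relay $n$ sends

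$$
\tilde{\mathbf g}_n=\sum_{k:\,n\in\mathcal A_k}\mathbf M_{n,k}\,\mathbf g_k\ \in\ \mathbb F_q^{d/m_1}.
$$

**Worker-to-relay transmission.** The vector $\tilde{\mathbf g}_n$ is itself a sum, and each of its terms is known to at least $r_{2,n}$ workers of Cluster $n$. Apply Claim 2 to the workers of this cluster, with $\mathbf v_k=\mathbf M_{n,k}\mathbf g_k$ and $(s,a,m)=(s_2^{(n)},a_2^{(n)},m_2^{(n)})$. Each worker sends $d/(m_1m_2^{(n)})$ symbols, and Relay $n$ recovers $\tilde{\mathbf g}_n$ under all admissible faults. ∎

**Remark 2.** The top $t$ rows of $\mathbf H$ are parity checks of a generalized Reed–Solomon code, so the usual efficient decoders apply. Without adversaries, a receiver only solves these checks for the erased rows. Its operation is then linear for each set of stragglers.

## IV. Range of Validity of the Worker-to-Relay Formula

The proof of Theorem 1 is complete. In this section, we show that its two qualifications are necessary.

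### A. Main Results

Define

$$
\mu_n=\min\big\{|\mathcal A_k^{(n)}|-t_2^{(n)}:\ \mathcal D_k\text{ is critical and }n\in\mathcal A_k\big\},
$$

with $\mu_n=\infty$ if Cluster $n$ holds no critical dataset. Then $\mu_n\ge m_2^{(n)}$, with equality exactly when Cluster $n$ is tight.

**Theorem 2.** *Under the standing assumptions, fix any assignment and any one Cluster $n$.*

*(a) We have $C_2^{(n)*}=d/(m_1\mu_n)$, read as $0$ if $\mu_n=\infty$, and a linear scheme attains it. In particular, the second formula in (1) holds if and only if Cluster $n$ is tight.*

*(b) If $m_1\ge2$, there is a linear scheme with $C_1\le d/(m_1-1)$ and $C_2^{(n)}=0$.*

*Proof.* Workers may ignore datasets, so we may run the scheme of Subsection III-C on a reduced assignment. That scheme does not need every worker to hold a dataset. If a whole cluster holds none, then $\tilde{\mathbf g}_n=\mathbf 0$ and its workers need not transmit.

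(a) The lower bound is (3) with $C_1=d/m_1$. For achievability, let Cluster $n$ ignore its noncritical datasets. Each of them remains in at least $r_1$ clusters, so $m_1$ is unchanged. Either Cluster $n$ is now empty, or $m_2^{(n)}$ has become $\mu_n$.

(b) Let Cluster $n$ ignore all its datasets. This lowers $m_1$ by at most one. ∎

### B. Examples

Take two clusters with one worker each and no faults.

First, let both workers hold a single dataset. Then $m_1=2$, and (1) gives the worker load $d/2$. However, Cluster 1 can be silent if Cluster 2 sends the whole gradient, with $C_1=d$. So the constraint $C_1=C_1^*$ is needed even under uniform replication.

Second, let Cluster 1 hold $\mathcal D_1$, and let Cluster 2 hold $\mathcal D_1$ and $\mathcal D_2$. Then $m_1=1$, and (1) gives the worker load $d$. However, Cluster 2 alone delivers $\mathbf g_1+\mathbf g_2$ with $C_1=C_1^*=d$, so $C_2^{(1)*}=0$. Here Cluster 1 is not tight.

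**Remark 3.** The converse in [4] treats the task of a relay as a full gradient coding problem over all datasets of its cluster. This presumes that each of those datasets must be conveyed through that relay. In both examples, the other cluster conveys them instead.

## V. Conclusion

We gave an elementary proof of the optimal loads in hierarchical gradient coding. Equation (4), applied once per hop, achieves the loads of [4] for every assignment. A pigeonhole argument shows that no scheme, linear or not, has a smaller relay load. At that relay load, the same argument shows that the worker load is optimal in every tight cluster. In any other cluster, the optimal worker load is the smaller value $d/(m_1\mu_n)$.
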